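# The limit set of sampled local minimizers in analytic stochastic programming with nondegenerate noise, with an application to mixed logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of sample average approximations (SAA) may accumulate at points that do not solve the true problem, even locally. Existing theory shows that such points satisfy a second-order necessary condition, but does not say which degenerate points actually occur. We answer this question for nested independent samples, assuming analytic expected objective and constraints, linearly independent active gradients, smooth integrands with fourth moments, and nondegenerate sampling noise. Constraints may be stochastic, critical points need not be isolated, and strict complementarity is not required. Almost surely, the limit points are exactly those at which a certain set of perturbations of the true problem has codimension at most two. In particular, the weak second-order condition characterizes the limit points when the reduced Hessian has nullity at most two, and fails to do so from nullity three on. Under corresponding assumptions, the same description holds for simulated maximum likelihood estimation of mixed logit models.

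## 1. Introduction

A stochastic program is commonly solved by replacing its expectations with sample means. When the program is nonconvex, a solver can only be expected to return a local minimizer of this sample average approximation (SAA). One would then like to know where such minimizers accumulate as the sample grows.

Our starting point is the work of Bastin, Cirillo and Toint [3]. Their second-order convergence theorem ([3], Theorem 4.2) shows that limit points satisfy the second-order necessary condition, under the linear independence constraint qualification (LICQ) and strict complementarity. They obtain local optimality if the radii of optimality, or the reduced Hessians, of the sampled solutions stay away from zero. They also give a cubic example in which an inflection point is a limit point. Strict complementarity is known to be unnecessary for the weak form of the second-order condition (see Andreani, Haeser, Ramos and Silva [1]), while the strong form may be lost in the limit (Gould and Toint [11]).

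First-order consistency has since been extended to nonsmooth and infinite-dimensional problems (Shapiro and Xu [18], Davis and Drusvyatskiy [6], Tian and Royset [20], Geiersbach and Milz [10]). Tian and Royset [19] and Wang, Díaz and Jiang [23] exhibit spurious limits caused by nonsmoothness. For smooth problems, the closest results are those of Mei, Bai and Montanari [15] and Li, Tang and Wakin [14]. They match sampled and true local minimizers when the smallest Hessian eigenvalue is nonzero at every critical point. To our knowledge, no general result decides whether a point with a singular positive semidefinite reduced Hessian is a limit point.

Our first aim is to replace the necessary condition of [3] by a necessary and sufficient one. Let $n$ be the number of variables plus the number of sampled constraints. We attach to each point $z$ a number $d(z)$, defined from the true problem. It is the dimension of the set of limiting perturbations for which approximate second-order points exist near $z$. Theorem 4.1 states that, almost surely,

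$$\{\text{limit points of SAA local minimizers}\}=\{z : d(z)\ge n-2\}.$$

The limit set therefore does not depend on the law of the noise. If $d(z)$ equals $n-1$ or $n-2$, the probability of finding a sampled minimizer near $z$ tends to zero, and yet such minimizers appear infinitely often.

The theorem keeps the LICQ and drops strict complementarity. In other respects it asks for more than [3]: further derivatives and moments, analytic expected functions, and two nondegeneracy conditions on the noise. We show that neither noise condition can be omitted. Analyticity is not needed at points where the reduced Hessian has nullity at most two.

The threshold comes from the recurrence of centred random walks in the plane (Chung and Fuchs [5]) and their transience in higher dimension. Our exclusion argument follows the pattern of the escape estimates of Dvoretzky and Erdős [9]. Our existence argument adapts the Lyapunov function method of Lamperti [12] to a curved and moving target, and does not require the noise to have a density. The geometric tools are due to Pawłucki [17] and to Yomdin and Comte [24].

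Our second aim is to carry the result over to mixed logit estimation, the application studied in [3].

Section 2 presents the two problems. Section 3 defines $d(z)$ and proves that the dimension condition is necessary. Section 4 proves that it is sufficient and draws consequences. Mixed logit is treated in Section 5, and Section 6 concludes.

## 2. Stochastic programs and mixed logit estimation

### 2.1. The stochastic problem

Let $U\subset\mathbb R^m$ be an open ball with closure $V$. The true problem is

$$
\begin{aligned}
\min_{z\in U}\ & g(z)=E[G(z,\omega)]\\
\text{subject to }\ & c_j(z)=E[H_j(z,\omega)]\ge 0,\quad j=1,\dots,k,\\
& c_j(z)=E[H_j(z,\omega)]=0,\quad j=k+1,\dots,M .
\end{aligned}\tag{2.1}
$$

A set $\mathcal R\subset\{1,\dots,M\}$ lists the sampled constraints, and $H_j(\cdot,\omega)=c_j$ for $j\notin\mathcal R$. We put $n=m+|\mathcal R|$.

The $N$-th SAA problem replaces each expectation by the mean over draws $\omega_1,\dots,\omega_N$. We denote by $S_N\subset U$ its set of local minimizers, and study

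$$\Lambda=\{z\in U:\text{ every neighbourhood of } z \text{ meets } S_N \text{ for infinitely many } N\}.$$

The probability space is taken complete, so that the events $S_N\cap W\neq\emptyset$, with $W$ open, are measurable. The following assumptions are used throughout.

**A.0** The draws $\omega_1,\omega_2,\dots$ form a single i.i.d. sequence.

**A.1** For some integer $r>m/2+5$, the functions $G$ and $H_j$ are measurable in $\omega$ and of class $C^r$ on $V$, and their $C^r$ norms have finite fourth moments.

**A.2** At every feasible $z\in V$, the gradients $\nabla c_j(z)$, $j\in\mathcal A(z)=\{j:c_j(z)=0\}$, are linearly independent.

By compactness, **A.2** holds uniformly in the following sense. There is $\epsilon_0>0$ such that, if $z\in V$ violates no constraint by more than $\epsilon_0$, then

$$\Big|\sum_j u_j\nabla c_j(z)\Big|\ge\epsilon_0|u|\quad\text{for all } u \text{ supported on }\{j:|c_j(z)|\le\epsilon_0\}. \tag{2.2}$$

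We write $x=(z,\lambda)$ and $\mathcal L(x)=g(z)-\sum_j\lambda_jc_j(z)$. The symbols $\nabla$ and $\nabla^2$ refer to $z$. We call $z$ a *weak second-order point* if it belongs to a Karush–Kuhn–Tucker (KKT) pair $x$ of (2.1) and the form $\nabla^2\mathcal L(x)$ is positive semidefinite on

$$\{e:\nabla c_j(z)^Te=0,\ j\in\mathcal A(z)\}.$$

The dimension of the kernel of this restricted form is the *nullity* of $z$.

We view the sampling error as a random walk. Let $\mathcal H$ be the Hilbert space of tuples $\xi=(\xi_0,\dots,\xi_M)$ of functions in the Sobolev space $W^{r,2}(U)$, with $\xi_j=0$ for $j\in\{1,\dots,M\}\setminus\mathcal R$. Its norm dominates a multiple of the $C^5(V)$ norm. The random element

$$\eta=\big(G(\cdot,\omega)-g,\ H_1(\cdot,\omega)-c_1,\dots,H_M(\cdot,\omega)-c_M\big)$$

is centred, and $E\|\eta\|^4<\infty$. Let $\eta^i$ be its value at $\omega_i$, and set

$$t_N=N^{-1/2},\qquad \xi^N=t_N(\eta^1+\dots+\eta^N).$$

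The SAA problem is then the case $(\xi,t)=(\xi^N,t_N)$ of

$$\min_{z\in U}\ \hat g=g+t\xi_0\quad\text{subject to}\quad \hat c_j=c_j+t\xi_j\ \begin{cases}\ge0,& j\le k,\\ =0,& j>k.\end{cases}\tag{2.3}$$

Let $\mathcal H_0$ be the closed linear span of the support of $\eta$. A continuous linear functional vanishes on $\mathcal H_0$ if and only if it vanishes at $\eta$ almost surely. Hence a continuous linear map $A$ into a Euclidean space sends $\mathcal H_0$ onto the range of the covariance matrix of $A\eta$.

Finally we define

$$\mathcal L_\xi(x)=\xi_0(z)-\sum_j\lambda_j\xi_j(z),\qquad \Xi(x)\xi=\big(\nabla\mathcal L_\xi(x),\ (\xi_j(z))_{j\in\mathcal R}\big)\in\mathbb R^n .$$

Thus $t\,\Xi(x)\xi$ is the error in the KKT system. The map $x\mapsto\Xi(x)$ is $C^3$ in operator norm. The letter $\kappa\ge1$ denotes constants that may change from line to line.

### 2.2. Mixed logit models

In a mixed logit model (see Train [21]), individual $i=1,\dots,I$ assigns to alternative $j$ a systematic utility $V_{ij}(\gamma,\theta)$, where $\gamma$ is random and $\theta\in\mathbb R^m$ is to be estimated. The observed choice $j_i$ has probability

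$$P_i(\theta)=E[L_i(\gamma,\theta)],\qquad L_i=\frac{e^{V_{ij_i}}}{\sum_j e^{V_{ij}}}.$$

Maximum likelihood estimation minimizes

$$g(\theta)=-\frac1I\sum_{i=1}^I\ln P_i(\theta), \tag{2.4}$$

possibly under deterministic constraints. The simulated problem replaces each $P_i$ by a mean over $N$ draws of $\gamma$. Because of the logarithms it is not literally of the form (2.3) with $\xi=\xi^N$, and we return to it in Section 5.

## 3. A necessary condition for limit points

### 3.1. Admissible perturbations

We first record which small tilts of the objective and shifts of the constraints produce approximate second-order points. Write $p=(v,b)\in\mathbb R^m\times\mathbb R^{\mathcal R}$ and $y=(x,p)$, and set $b_j=0$ for $j\notin\mathcal R$.

**Definition 3.1.** For $C\ge1$, let $\mathcal G_C$ be the set of pairs $(y,t)$ with $z\in V$, $|\lambda|\le C$, $|p|\le C$ and $0<t\le1$ that satisfy

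$$\nabla\mathcal L(x)=tv, \tag{3.1}$$

$$c_j(z)\ge tb_j,\ \ \lambda_j\ge0\ \ (j\le k),\qquad c_j(z)=tb_j\ \ (j>k),\qquad \lambda_j=0\ \ (j\notin J), \tag{3.2}$$

$$e^T\nabla^2\mathcal L(x)e\ge-Ct|e|^2\quad\text{whenever }\nabla c_j(z)^Te=0\text{ for all }j\in J, \tag{3.3}$$

where $J=\{j:c_j(z)=tb_j\}$ is the *active set* of $(y,t)$.

Let $\mathcal T$ be the set of $y$ such that $(y,0)$ lies in the closure of some $\mathcal G_C$. For an open ball $W\subset U$, let $\mathcal T_W=\{y\in\mathcal T:z\in W\}$.

Without constraints, $\mathcal T$ consists of the limits of $(z,\nabla g(z)/t)$ as $t\to0$ with $\nabla^2g(z)\succeq-O(t)I$. In general, the $x$-component of a point of $\mathcal T$ is a KKT pair of (2.1).

Suppose that $(y,t)\in\mathcal G_C$ and $Ct\le\epsilon_0$. By (2.2), the distance from any $e\in\mathbb R^m$ to the subspace in (3.3) is at most $\kappa\sum_{j\in J}|\nabla c_j(z)^Te|$. Comparing $e$ with its projection on that subspace gives

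$$e^T\nabla^2\mathcal L(x)e\ \ge\ -Ct|e|^2-\kappa(1+|\lambda|)\,|e|\sum_{j\in J}|\nabla c_j(z)^Te|. \tag{3.4}$$

**Lemma 3.1.** *Under **A.1** and **A.2**, there is $\kappa_0\ge1$ with the following property. If $C=\kappa_0(1+\|\xi\|)$ and $0<Ct\le1$, then every local minimizer $z$ of (2.3) has a multiplier $\lambda$ such that $|\lambda|\le\kappa_0$ and $\big((x,-\Xi(x)\xi),t\big)\in\mathcal G_C$.*

*Proof.* For large $\kappa_0$, the number $t\|\xi\|$ is small. By (2.2), the LICQ then holds for (2.3) at $z$, with constant $\epsilon_0/2$. So there is a KKT multiplier with $|\lambda|\le\kappa$. Moreover, $\nabla^2\mathcal L(x)+t\nabla^2\mathcal L_\xi(x)$ is positive semidefinite on the null space of the active gradients $\nabla\hat c_j(z)$ (Nocedal and Wright [16], Chapter 12).

With $p=-\Xi(x)\xi$, the KKT conditions are (3.1) and (3.2), and $|p|\le\kappa\|\xi\|$. A vector $e$ as in (3.3) lies within $\kappa t\|\xi\||e|$ of the null space just mentioned. Hence $e^T\nabla^2\mathcal L(x)e\ge-\kappa t\|\xi\||e|^2$. These constants do not depend on $\kappa_0$, which can be taken larger than all of them. □

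To measure $\mathcal T$ we use an assumption that concerns only the expected functions.

**A.3** The functions $g$ and $c_j$ are real analytic on a neighbourhood of $V$.

The family $(\mathcal G_C)$ and the sets $\mathcal T_W$ are then globally subanalytic, since they are defined by first-order formulas from restricted analytic functions. We refer to van den Dries and Miller [7] for dimension, cell decomposition, monotonicity and definable choice in this class.

**Definition 3.2.** For $z\in U$, let $d(z)$ be the minimum of $\dim\mathcal T_W$ over the open balls $W\subset U$ containing $z$, with $\dim\emptyset=-\infty$.

We shall also need smooth families of admissible perturbations.

**Definition 3.3.** A *wing of dimension $d$* is a $C^3$ map $y(w,\tau)$, defined near the origin of $\mathbb R^d\times\mathbb R$, with two properties. First, $D_wy(0,0)$ is injective. Second, there are $C$, $J$ and an integer $\ell\ge1$ such that $(y(w,\tau),\tau^\ell)$ lies in $\mathcal G_C$ and has active set $J$ whenever $\tau>0$. The *base point* of the wing is $z(0,0)$.

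**Lemma 3.2.** *Assume **A.3**, and let $W\subset U$ be an open ball.*

*(i) There are $\mu>0$ and $\kappa$ such that $\min\{1,\operatorname{dist}(y,\mathcal T)\}\le\kappa Ct^\mu$ for all $C\ge1$ and $(y,t)\in\mathcal G_C$.*

*(ii) If $d=\dim\mathcal T_W\ge0$, there is $\kappa$ such that, for $0<\delta\le\rho$, the set $\mathcal T_W\cap\{|y|\le\rho\}$ is covered by at most $\kappa(\rho/\delta)^d$ balls of radius $\delta$ centred in it.*

*(iii) If $0\le d\le\dim\mathcal T_W$, there is a wing of dimension $d$ with base point in $W$.*

*Proof.* (i) Let $f(t)$ be the supremum of $\min\{1,\operatorname{dist}(y,\mathcal T)\}/C$ over $C\ge1$ and $(y,t)\in\mathcal G_C$, with $\sup\emptyset=0$. Consider a sequence of such triples with $t\to0$. Along a subsequence, either $C\to\infty$, or $C$ is bounded and $y$ converges to a point of $\mathcal T$. Hence $f(t)\to0$. As $f\le1$ is globally subanalytic, its Puiseux expansion gives $f(t)\le\kappa t^\mu$.

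(ii) The affine sections of $\mathcal T_W$ have a bounded number of connected components. For such sets, the assertion is Corollary 5.7 of Yomdin and Comte [24].

(iii) This is a version of the classical wing lemma. Let $\mathcal G_{C,J}$ be the part of $\mathcal G_C$ with active set $J$. The set $\mathcal T_W$ is the countable union, over integers $C$ and sets $J$, of the sets

$$\{y:(y,0)\in\operatorname{cl}\mathcal G_{C,J},\ z\in W\}.$$

One of these has dimension at least $d$. By cell decomposition, it contains the image of a globally subanalytic analytic immersion $y^0$ of an open ball $D\subset\mathbb R^d$.

The slice $\{y:(y,t)\in\mathcal G_{C,J}\}$ is nonempty for all small $t>0$. For fixed $w$, its distance to $y^0(w)$ has lower limit zero as $t\to0$, and so tends to zero by monotonicity. Definable choice gives a globally subanalytic point $\tilde y(w,t)$ of the slice that attains this distance up to an error $t$. Thus $\tilde y(w,t)\to y^0(w)$.

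We now use Puiseux's theorem with parameters (Pawłucki [17]; see also Valette [22], Section 1.8). It states that, for a bounded globally subanalytic map $\tilde y$ on $D\times(0,t_0)$, there are an open ball $D'\subset D$, an integer $\ell\ge1$ and $\tau_0>0$ such that $\tilde y(w,\tau^\ell)$ extends analytically from $D'\times(0,\tau_0)$ to $D'\times(-\tau_0,\tau_0)$. The extension equals $y^0$ at $\tau=0$. After a translation in $w$, it is the required wing. □

### 3.2. Points that are eventually avoided

Our first condition on the noise is that it perturbs the KKT system in all $n$ directions.

**A.4** At every KKT pair $x$ of (2.1) with $z\in V$, the covariance matrix of $\Xi(x)\eta$ is nonsingular.

These pairs form a compact set by **A.2**, so the nonsingularity is uniform.

**Proposition 3.1.** *Assume **A.0**–**A.4**. Let $W\subset U$ be an open ball, let $W'$ be the concentric ball of half its radius, and let $d=\dim\mathcal T_W$.*

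*(i) If $d\le n-1$, then $P[S_N\cap W'\ne\emptyset]=O(N^{-\epsilon})$ for some $\epsilon>0$.*

*(ii) If $d\le n-3$, then almost surely $S_N\cap W'=\emptyset$ for all large $N$.*

*Proof.* With $\mu$ from Lemma 3.2 and a large integer $L$, put

$$\alpha=\min\Big\{\frac\mu4,\frac1{4n}\Big\},\qquad \epsilon=\frac{\alpha}{4n},\qquad \delta=L^{-\alpha}.$$

Kolmogorov's maximal inequality gives

$$P\Big[\max_{L\le N<2L}\|\xi^N\|>L^\epsilon\Big]\le\kappa L^{-2\epsilon}. \tag{3.5}$$

Suppose that $L\le N<2L$, that $\|\xi^N\|\le L^\epsilon$ and that $z\in S_N\cap W'$. By Lemmas 3.1 and 3.2(i), the point $y=(x,-\Xi(x)\xi^N)$ has norm at most $\kappa L^\epsilon$ and lies within $\kappa L^{\epsilon-\mu/2}<\delta$ of $\mathcal T$. It therefore lies within $\delta$ of $\mathcal T_W$. If $\mathcal T_W$ is empty this is impossible, and both claims follow from (3.5) and the Borel–Cantelli lemma along $L=2^j$.

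Otherwise, Lemma 3.2(ii) provides at most $\kappa(L^\epsilon/\delta)^d$ deterministic points $(x^i,p^i)\in\mathcal T_W$, one of which is within $2\delta$ of $y$. Define

$$D(\xi)=\min_i|p^i+\Xi(x^i)\xi|.$$

This function is $\kappa$-Lipschitz. Since $\Xi$ is Lipschitz on bounded sets, there is a constant $\kappa_1$ such that, for $L\le N<2L$,

$$\|\xi^N\|\le L^\epsilon\ \text{ and }\ S_N\cap W'\neq\emptyset\quad\Longrightarrow\quad D(\xi^N)\le\kappa_1\delta L^\epsilon. \tag{3.6}$$

We use the multivariate Berry–Esseen theorem (Bentkus [4]). For a normalized sum of $N$ centred i.i.d. vectors with identity covariance, it bounds the error of the Gaussian approximation on convex sets by $N^{-1/2}$ times the third absolute moment times a dimensional constant. By **A.4**, the vector $\Xi(x^i)\xi^N$ therefore falls in a given ball of radius $\rho$ with probability at most $\kappa(\rho^n+N^{-1/2})$. Since $\delta^n\ge L^{-1/4}$ and $L^{2n\epsilon}=\delta^{-1/2}$, we obtain, for each fixed $\kappa_2$ and all $N\ge L$,

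$$P[D(\xi^N)\le\kappa_2\delta L^\epsilon]\le\kappa(L^\epsilon/\delta)^d(\delta L^\epsilon)^n\le\kappa\,\delta^{\,n-d-1/2}. \tag{3.7}$$

Taking $L=N$ in (3.5)–(3.7) proves (i).

For (ii), let $T$ be the first $N\in[L,2L)$ with $\|\xi^N\|\le L^\epsilon$ and $D(\xi^N)\le\kappa_1\delta L^\epsilon$, and let $T=\infty$ if there is none. Put $h=\lceil L\delta^2\rceil$, and let $T'$ be the first multiple of $h$ not smaller than $T$. Given the draws up to $T<\infty$, Chebyshev's inequality shows that $\|\sum_{T<i\le T'}\eta^i\|\le\kappa\sqrt h$ with probability at least $1/2$. In that case

$$\|\xi^{T'}-\xi^T\|\le\kappa\delta+\kappa\delta^2L^\epsilon,$$

so that $D(\xi^{T'})\le\kappa_2\delta L^\epsilon$ for a constant $\kappa_2$. There are at most $3\delta^{-2}$ possible values of $T'$, and (3.7) yields

$$P[T<\infty]\le\kappa\,\delta^{\,n-d-5/2}\le\kappa\,\delta^{1/2}.$$

This bound and (3.5) are summable along $L=2^j$. The conclusion follows from (3.6) and the Borel–Cantelli lemma. □

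## 4. Exact second-order convergence

### 4.1. Recurrence in codimension two

By the central limit theorem in Hilbert space (Ledoux and Talagrand [13], Chapter 10), $\xi^N$ converges in law to a centred Gaussian element with the covariance of $\eta$. The support of this limit is $\mathcal H_0$. Therefore

$$\liminf_{N\to\infty}P[\xi^N\in O]>0\quad\text{for every open } O \text{ meeting }\mathcal H_0. \tag{4.1}$$

We need more: $\xi^N$ must come within $O(N^{-1/2})$ of a given manifold of codimension two. The next lemma holds for any centred i.i.d. sequence with fourth moments in a separable Hilbert space. It will be essential that $K$ depends only on $\sigma$.

**Lemma 4.1.** *Let $\xi^*\in\mathcal H_0$, $q\in\{0,1,2\}$, $\ell\ge1$ and $\tau_N=t_N^{1/\ell}$. Let $\Phi$ be a $C^3$ map from a neighbourhood of $(\xi^*,0)$ in $\mathcal H\times\mathbb R$ to $\mathbb R^q$, with $\Phi(\xi^*,0)=0$. Suppose that $Z=D_\xi\Phi(\xi^*,0)\eta$ satisfies $E[ZZ^T]\succeq\sigma^{-1}I$ and $E|Z|^4\le\sigma$, where $\sigma\ge1$.*

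*Then there is $K$, depending only on $\sigma$, such that for every neighbourhood $O$ of $\xi^*$, almost surely,*

$$\xi^N\in O\quad\text{and}\quad|\Phi(\xi^N,\tau_N)|\le Kt_N\qquad\text{for infinitely many }N. \tag{4.2}$$

*Proof.* We may assume $q=2$. Otherwise, append $2-q$ independent symmetric signs to $\eta$, zeros to $\xi^*$, and the new coordinate functions to $\Phi$, and replace $\sigma$ by $10\sigma$. Below, $\kappa_\sigma\ge1$ denotes constants that depend only on $\sigma$. The constants $\kappa$ may depend on all the data of the lemma.

*Step 1: an almost isotropic planar process.* Let $\Sigma(\xi,\tau)$ be the covariance of $D_\xi\Phi(\xi,\tau)\eta$. The map $\Psi=\Sigma^{-1/2}\Phi$ is $C^2$ near $(\xi^*,0)$, and $D_\xi\Psi=\Sigma^{-1/2}D_\xi\Phi+O(|\Phi|)$. Hence there is $\rho>0$ such that, for $\|\xi-\xi^*\|\le\rho$ and $|\tau|\le\rho$, we have $\xi\in O$ and

$$|\Phi|\le\kappa_\sigma|\Psi|,\qquad |\operatorname{Cov}(D_\xi\Psi\,\eta)-I|\le\kappa|\Psi|,\qquad E|D_\xi\Psi\,\eta|^4\le\kappa_\sigma .$$

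After reducing $\rho$ and using a smooth cutoff outside this region, we may suppose that $\Psi$ is defined everywhere and is bounded together with its first two derivatives.

Set $Y_N=\sqrt N\,\Psi(\xi^N,\tau_N)$ and $\Delta_N=Y_{N+1}-Y_N$. Write $E_N$ and $P_N$ for conditioning on the first $N$ draws. Suppose that $\|\xi^N-\xi^*\|\le\rho$ and $N$ is large. Then

$$\xi^{N+1}-\xi^N=\frac{\eta^{N+1}}{\sqrt{N+1}}+O(1/N),\qquad \tau_{N+1}-\tau_N=O(1/N). \tag{4.3}$$

Taylor's formula and the Lipschitz property of $\Psi$ give

$$\Delta_N=D_\xi\Psi(\xi^N,\tau_N)\eta^{N+1}+Q_N,\qquad |Q_N|\le\kappa\min\Big\{1+\|\eta^{N+1}\|,\ \frac{1+\|\eta^{N+1}\|^2}{\sqrt N}\Big\}.$$

By dominated convergence, $E_N|Q_N|^4\to0$ uniformly. So, for large $N$, we have $|\Delta_N|\le\kappa(1+\|\eta^{N+1}\|)$ and

$$|E_N\Delta_N|\le\frac{\kappa}{\sqrt N},\qquad |E_N[\Delta_N\Delta_N^T]-I|\le\kappa\frac{1+|Y_N|}{\sqrt N},\qquad E_N|\Delta_N|^4\le\kappa_\sigma. \tag{4.4}$$

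*Step 2: three drift estimates.* For $u\in\mathbb R^2$ let $\langle u\rangle=(1+|u|^2)^{1/2}$, and define

$$f_1(u)=-\ln\langle u\rangle,\qquad f_2(u)=\langle u\rangle,\qquad f_3(u)=\langle u\rangle^{-1/2}.$$

These functions are $1$-Lipschitz. With $R=\langle u\rangle$, their Laplacians are

$$-2R^{-4},\qquad R^{-1}+R^{-3},\qquad \tfrac14R^{-5/2}-\tfrac54R^{-9/2}.$$

Their derivatives of order $i=1,2,3$ are $O(R^{-i})$ for $f_1$ and $f_3$, and $O(R^{1-i})$ for $f_2$.

Consider the remainder of the second-order Taylor expansion at $u$ with increment $\Delta$. If $|\Delta|\le R/2$, it is $O(|\Delta|^3R^{-3})$ for $f_1,f_3$ and $O(|\Delta|^3R^{-2})$ for $f_2$. If $|\Delta|>R/2$, it is $O(|\Delta|+|\Delta|^2/R)=O(|\Delta|^4R^{-3})$. All these constants are absolute. The same case distinction gives

$$|f_1(u+\Delta)-f_1(u)|\le2(|\Delta|+|\Delta|^2)/R. \tag{4.5}$$

Let $L$ be large, $s=\sqrt L$, $N\ge L$ and $R=\langle Y_N\rangle$. When $\|\xi^N-\xi^*\|\le\rho$, (4.4) now yields

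$$
\begin{aligned}
E_N[f_1(Y_{N+1})-f_1(Y_N)]&\ge-\frac{\kappa}{sR}-\frac{\kappa_\sigma}{R^3},\\
E_N[f_2(Y_{N+1})-f_2(Y_N)]&\ge\frac1{2R}-\frac\kappa s-\frac{\kappa_\sigma}{R^2},\\
E_N[f_3(Y_{N+1})-f_3(Y_N)]&\ge\frac1{8R^{5/2}}-\frac{\kappa}{sR}-\frac{\kappa_\sigma}{R^3}.
\end{aligned}\tag{4.6}
$$

*Step 3: a submartingale.* Fix a smooth function $\chi:\mathcal H\times\mathbb R\to[0,1]$ with bounded first and second derivatives. We require $\chi(\xi,1)=1$ if $\|\xi-\xi^*\|\le\rho/2$, and $\chi(\xi,u)=0$ if $\|\xi-\xi^*\|\ge\rho$ or $u\ge2$. Put $\chi_N=\chi(\xi^N,N/L)$. When $\chi_N>0$, (4.3) gives

$$|\chi_{N+1}-\chi_N|\le\frac{\kappa(1+\|\eta^{N+1}\|)}{s},\qquad |E_N[\chi_{N+1}-\chi_N]|\le\frac{\kappa}{s^2}. \tag{4.7}$$

For $a\in(0,1]$ and $A>0$, define

$$u_N=\ln\frac{as}{\langle Y_N\rangle},\qquad \mathcal V_N=\chi_Nu_N+A\Big(\frac{\langle Y_N\rangle}{s}-a\Big)+\langle Y_N\rangle^{-1/2}.$$

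Suppose that $\chi_N>0$ and $R\le as$, so that $0\le u_N\le s/R$. The increment of $\chi_Nu_N$ equals

$$\chi_N(u_{N+1}-u_N)+u_N(\chi_{N+1}-\chi_N)+(\chi_{N+1}-\chi_N)(u_{N+1}-u_N).$$

By (4.5) and (4.7), the last two terms have conditional mean at least $-\kappa/(sR)$. Combining this with (4.6), we find

$$E_N[\mathcal V_{N+1}-\mathcal V_N]\ \ge\ \frac As\Big(\frac1{2R}-\frac\kappa s-\frac{\kappa_\sigma}{R^2}\Big)-\frac\kappa{sR}+\frac1{8R^{5/2}}-\frac{\kappa_\sigma}{R^3}.$$

Here $\kappa$ and $\kappa_\sigma$ do not depend on $a$, $A$ or $L$. With these values, choose

$$K_0=(8\kappa_\sigma)^2,\qquad A=4\kappa,\qquad a=\frac1{8\kappa}.$$

The right-hand side is then nonnegative for $K_0<R\le as$. Let $T$ be the first $N\ge L$ at which $\chi_N=0$ or $\langle Y_N\rangle\notin(K_0,as]$. Then $T\le2L$, and $\mathcal V$ stopped at $T$ is a bounded submartingale.

*Step 4: the probability of a hit.* Let $\mathcal E_L$ be the event that $\chi_T>0$ and $\langle Y_T\rangle\le K_0$. On $\mathcal E_L$, the conditions in (4.2) hold at $N=T$, with a constant $K$ depending only on $\sigma$.

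Since $\Psi(\xi^*,0)=0$, there is an open ball $O'$ around $\xi^*$ such that, for large $L$, the event $\xi^L\in O'$ implies $\chi_L=1$ and $\langle Y_L\rangle\le e^{-4}as$. On this event $\mathcal V_L\ge4-Aa\ge3$, while

$$\mathcal V_T\le\mathbf 1_{\mathcal E_L}\ln s+\frac As\max_{L\le N<T}|\Delta_N|+1,$$

an empty maximum being zero. By (4.4), the conditional mean of the maximum is at most $(\kappa_\sigma L)^{1/4}=o(s)$. Optional stopping therefore gives, for large $L$,

$$P_L[\mathcal E_L]\ge\frac{\mathbf 1\{\xi^L\in O'\}}{\ln s}. \tag{4.8}$$

*Step 5: summing over blocks.* Take $L=2^j$. The weighted averages

$$\frac{\sum_{j\le i}j^{-1}\mathbf 1\{\xi^{2^j}\in O'\}}{\sum_{j\le i}j^{-1}}$$

lie in $[0,1]$, and their expectations have a positive lower limit by (4.1). By the reverse Fatou lemma, their upper limit is positive with positive probability. On that event, (4.8) gives $\sum_jP_{2^j}[\mathcal E_{2^j}]=\infty$.

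The event $\mathcal E_{2^j}$ depends only on the first $2^{j+1}$ draws. Lévy's conditional Borel–Cantelli lemma thus shows that (4.2) has positive probability. Since (4.2) is invariant under finite permutations of the draws, it has probability one by the Hewitt–Savage law (see Durrett [8] for both results). □

### 4.2. Existence of sampled local minimizers

We next show that enough curvature in the noise turns an approximate KKT point into a nearby local minimizer.

**Lemma 4.2.** *Assume **A.1** and **A.2**. For all $C,K\ge1$ there is $\beta_0$ such that the following holds for every bounded set $\mathcal B\subset\mathcal H$ and all $t>0$ below a threshold depending on $C$, $K$ and $\mathcal B$. Let $\xi\in\mathcal B$, let $(y,t)\in\mathcal G_C$ have active set $J$, and let the ball $B(z,2t)$ lie in $U$. If*

$$
\begin{gathered}
\lambda_j\ge t\ \ (j\in J,\ j\le k),\qquad |p+\Xi(x)\xi|\le Kt,\\
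|\nabla\xi_j(z)|\le K\ \ (j\ge1),\qquad \nabla^2\mathcal L_\xi(x)\succeq\beta_0I,
\end{gathered}\tag{4.9}
$$

*then (2.3) has a local minimizer in $B(z,2t)$.*

*Proof.* Take $t$ so small that $t\|\xi\|\le1$ on $\mathcal B$. The $C^3$ norms of $\hat g$ and $\hat c_j$ are then uniformly bounded. The constants $\kappa$ below depend on $C$ and $K$, but not on $\mathcal B$ or $\beta_0$.

For every $j$, the value $\hat c_j(z)$ differs from $c_j(z)-tb_j$ by at most $Kt^2$, and $|\nabla\hat c_j(z)-\nabla c_j(z)|\le Kt$. By (2.2) and the inverse function theorem, there is $z'$ with $|z'-z|\le\kappa t^2$ and

$$\hat c_j(z')=c_j(z)-tb_j\quad\text{for all } j\text{ with }|c_j(z)|\le\epsilon_0 .$$

The other constraints are strictly satisfied at $z'$ when $t$ is small. Thus $z'$ is feasible for (2.3), and $\hat c_j(z')=0$ for $j\in J$.

Let $\rho\in(0,1]$, and let $z'+e$ be feasible with $|e|=\rho t$. Put $h=\sum_{j\in J}\hat c_j(z'+e)$. The terms of this sum are nonnegative, and vanish for equality constraints. Taylor's formula gives

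$$\sum_{j\in J}|\nabla c_j(z)^Te|\le h+\kappa t^2. \tag{4.10}$$

The gradient of $\hat g-\sum_j\lambda_j\hat c_j$ at $z$ is $t(v+\nabla\mathcal L_\xi(x))$, whose norm is at most $Kt^2$. Expanding this function at $z$, and using $\sum_j\lambda_j\hat c_j(z'+e)\ge th$, we get

$$\hat g(z'+e)-\hat g(z')\ \ge\ \tfrac12e^T\nabla^2\mathcal L(x)e+\tfrac12\beta_0t|e|^2+th-\kappa t^3 .$$

By (3.4) and (4.10), the right-hand side is at least

$$\big(\tfrac12\beta_0\rho^2-\kappa\big)t^3+(1-\kappa\rho)\,th,$$

with $\kappa$ independent of $\rho$. This is positive for $\rho=1/\kappa$ and $\beta_0=4\kappa^3$. The minimum of $\hat g$ over the feasible points of the closed ball of centre $z'$ and radius $\rho t$ is therefore attained in the open ball. It is a local minimizer of (2.3). □

Our second condition on the noise makes such curvature available.

**A.5** At every KKT pair $x$ of (2.1) with $z\in U$, there is $\zeta\in\mathcal H_0$ such that $\Xi(x)\zeta=0$, $\nabla\zeta_j(z)=0$ for $j\ge1$, and $\nabla^2\mathcal L_\zeta(x)\succ0$.

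With deterministic constraints, **A.4** and **A.5** both hold if, at KKT points, the first and the distinct second partial derivatives of $G(\cdot,\omega)$ have a nonsingular joint covariance. This remains true with sampled constraints that are independent of $G$ and whose values have a nonsingular covariance. Much less is needed, however. For deterministic constraints, both assumptions hold when

$$G(z,\omega)=g(z)+\omega'^Tz+\omega''|z|^2 \tag{4.11}$$

and $(\omega',\omega'')$ is centred, with nonsingular covariance and finite fourth moments.

**Proposition 4.1.** *Assume **A.0**–**A.2**, **A.4** and **A.5**. Suppose that there is a wing of dimension $d\ge n-2$ with base point in an open set $W\subset U$. Then $d\le n$, and almost surely $S_N\cap W\ne\emptyset$ for infinitely many $N$. If $d=n$, then also $\liminf_NP[S_N\cap W\neq\emptyset]>0$.*

*Proof.* Write $t=\tau^\ell$. For each inequality index $j\in J$, add $t$ to $\lambda_j$ and subtract $\nabla c_j(z)$ from $v$. This preserves (3.1) and (3.2), and changes $\nabla^2\mathcal L$ by $O(t)$. At $\tau=0$ it acts on $y$ as a diffeomorphism. We thus obtain a wing, with a larger $C$, that satisfies the first condition in (4.9).

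Let $y(0,0)=(x^0,p^0)$, with $x^0=(z^0,\lambda^0)$. By **A.4** there is $\bar\xi\in\mathcal H_0$ with $\Xi(x^0)\bar\xi=-p^0$. Take $\zeta$ from **A.5** at $x^0$, and put

$$\xi^*=\bar\xi+\beta\zeta,\qquad B=\nabla^2\mathcal L_{\xi^*}(x^0),\qquad \Theta(w,\xi,\tau)=p(w,\tau)+\Xi(x(w,\tau))\xi .$$

The map $\Theta$ is $C^3$ and vanishes at $(0,\xi^*,0)$. The gradients $\nabla\xi_j^*(z^0)$, $j\ge1$, do not depend on $\beta$, whereas the least eigenvalue of $B$ tends to infinity with $\beta$.

We claim that $D_w\Theta(0,\xi^*,0)$ is injective for large $\beta$. Let dots denote derivatives at $w=0$ in a direction $\dot w$. Differentiating (3.1) and the equalities in (3.2) gives

$$\nabla^2\mathcal L\,\dot z-\sum_{j\in J}\dot\lambda_j\nabla c_j=t\dot v,\qquad \nabla c_j^T\dot z=t\dot b_j\ \ (j\in J),\qquad\dot\lambda_j=0\ \ (j\notin J). \tag{4.12}$$

Hence $\dot z^T\nabla^2\mathcal L\,\dot z=t(\dot v^T\dot z+\dot\lambda^T\dot b)$. Apply (3.4) with $e=\dot z$, divide by $t$, and let $\tau\downarrow0$. At $\tau=0$ we find

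$$\dot v^T\dot z+\dot\lambda^T\dot b\ \ge\ -C|\dot z|^2-\kappa|\dot z||\dot b|. \tag{4.13}$$

Suppose now that $D_w\Theta(0,\xi^*,0)\dot w=0$, that is,

$$\dot v+B\dot z-\sum_j\dot\lambda_j\nabla\xi_j^*(z^0)=0,\qquad \dot b_j+\nabla\xi_j^*(z^0)^T\dot z=0\quad(j\ge1). \tag{4.14}$$

Then $\dot v^T\dot z+\dot\lambda^T\dot b=-\dot z^TB\dot z$ and $|\dot b|\le\kappa|\dot z|$. By (4.13), $\dot z^TB\dot z\le\kappa|\dot z|^2$ with $\kappa$ independent of $\beta$. For large $\beta$ this forces $\dot z=0$. Then (4.12) at $t=0$ and **A.2** give $\dot\lambda=0$, and (4.14) gives $\dot p=0$. Since $D_wy(0,0)$ is injective, $\dot w=0$. This proves the claim, and shows that $d\le n$.

Let $\Pi$ be the orthogonal projector onto the range of $D_w\Theta(0,\xi^*,0)$. The implicit function theorem provides a $C^3$ solution $w(\xi,\tau)$ of $\Pi\Theta=0$ with $w(\xi^*,0)=0$. The map

$$\Phi(\xi,\tau)=\Theta(w(\xi,\tau),\xi,\tau)$$

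takes its values in $\ker\Pi$, which we identify isometrically with $\mathbb R^{n-d}$. Moreover,

$$D_\xi\Phi(\xi^*,0)=(I-\Pi)\,\Xi(x^0).$$

Lemma 4.1 therefore applies with a number $\sigma$ determined by the law of $\Xi(x^0)\eta$ alone. In particular, its constant $K$ does not depend on $\beta$.

We now fix the constants in order. Enlarge $K$ so that $|\nabla\bar\xi_j(z^0)|<K$ for $j\ge1$. Take $\beta_0$ from Lemma 4.2. Then fix $\beta$ so large that the claim holds and $B\succ\beta_0I$. Finally, let $O$ be a small ball around $\xi^*$.

Suppose that $N$ is large, $\xi^N\in O$ and $|\Phi(\xi^N,\tau_N)|\le Kt_N$. By continuity, the point $y(w(\xi^N,\tau_N),\tau_N)$ satisfies (4.9) with $(\xi,t)=(\xi^N,t_N)$, and $B(z,2t_N)\subset W$. Lemma 4.2 gives $S_N\cap W\neq\emptyset$. By Lemma 4.1 this happens infinitely often, almost surely. If $d=n$, then $\Phi=0$, and the last assertion follows from (4.1). □

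### 4.3. The limit set

The two propositions fit together without a gap.

**Theorem 4.1 (Exact second-order convergence).** *Assume **A.0**–**A.5**. Then $d(z)\le n$ on $U$ and, almost surely,*

$$\Lambda=\{z\in U: d(z)\ge n-2\}. \tag{4.15}$$

*More precisely, let $z\in U$, and let $W$ be any sufficiently small open ball centred at $z$.*

*(i) If $d(z)=n$, then $\liminf_NP[S_N\cap W\ne\emptyset]>0$, and almost surely $S_N$ meets $W$ infinitely often.*

*(ii) If $d(z)\in\{n-1,n-2\}$, then $P[S_N\cap W\neq\emptyset]=O(N^{-\epsilon})$ for some $\epsilon>0$, but almost surely $S_N$ meets $W$ infinitely often.*

*(iii) If $d(z)\le n-3$, then almost surely $S_N$ meets $W$ only finitely often.*

*Assertion (iii) and the inclusion "$\subset$" in (4.15) do not require **A.5**.*

*Proof.* All sufficiently small balls $W$ containing $z$ satisfy $\dim\mathcal T_W=d(z)$. If $d(z)\ge n-2$, Lemma 3.2(iii) gives a wing of dimension $d(z)$ based in $W$. Proposition 4.1 then yields $d(z)\le n$, assertion (i) and the second half of (ii). Proposition 3.1, applied to the ball of twice the radius, yields the first half of (ii) and assertion (iii).

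Outside a single null set, the almost sure conclusions of both propositions hold for all balls in $U$ with rational centre and radius. If $d(z)\ge n-2$, every such ball containing $z$ meets infinitely many $S_N$, so $z\in\Lambda$. If $d(z)\le n-3$, there is such a ball $W$ with $\dim\mathcal T_W\le n-3$ whose concentric ball of half the radius contains $z$, so $z\notin\Lambda$. □

Under these assumptions, all limit points are true local minimizers if and only if every $z$ with $d(z)\ge n-2$ is one. This condition on the true problem takes the place of the uniform radius hypothesis that Theorem 4.1 of [3] imposes on the sampled solutions.

We now compare (4.15) with the classical second-order condition. The first part of the next statement is the known conclusion (see [3] and [1]). The second part is its converse for small nullity. Neither uses analyticity.

**Corollary 4.1.** *Assume **A.0**–**A.2**.*

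*(i) Almost surely, every point of $\Lambda$ is a weak second-order point.*

*(ii) If **A.4** and **A.5** also hold, then almost surely $\Lambda$ contains every weak second-order point in $U$ of nullity at most two.*

*Proof.* (i) By the strong law in $\mathcal H$, $t_N(1+\|\xi^N\|)\to0$ almost surely. Apply Lemma 3.1 to local minimizers converging to $z\in\Lambda$. Pass to a subsequence along which the multipliers converge and the active set $J$ is constant. Since $Ct\to0$, conditions (3.1) and (3.2) give the KKT conditions and $J\subset\mathcal A(z)$ in the limit. Inequality (3.4) gives the second-order condition.

(ii) Let $x^*=(z^*,\lambda^*)$ be such a KKT pair, with nullity $\nu\le2$, and let $J=\mathcal A(z^*)$. By **A.2**, the manifold $\{c_j=0,\ j\in J\setminus\mathcal R\}$ has a local $C^r$ parametrization $\pi$ by its tangent space $F$ at $z^*$, with $\pi(0)=z^*$ and $D\pi(0)e=e$.

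Let $w=(e,u,b')$ range near $(0,(1,\dots,1),0)$ in $F\times\mathbb R^J\times\mathbb R^{\mathcal R\setminus J}$, a space of dimension $n$. Extend $u$ by zero, and set

$$z=\pi(te),\qquad\lambda=\lambda^*+tu,\qquad v=\frac{\nabla\mathcal L(x)}t,\qquad b_j=\begin{cases}c_j(z)/t,&j\in\mathcal R\cap J,\\ b_j',&j\in\mathcal R\setminus J.\end{cases}$$

The numerators vanish at $t=0$, so $y$ is of class $C^{r-2}$ in $(w,t)$. For small $t>0$, conditions (3.1) and (3.2) hold with active set $J$. Condition (3.3) holds for some $C$, because the Hessian and the null space of the active gradients move by $O(t)$. At $t=0$,

$$p=\Big(\nabla^2\mathcal L(x^*)e-\sum_{j\in J}u_j\nabla c_j(z^*),\ \ (\nabla c_j(z^*)^Te)_{j\in\mathcal R\cap J},\ \ b'\Big).$$

This linear function of $w$ vanishes exactly when $e$ lies in the kernel of the reduced Hessian, $u$ is the vector determined by $e$, and $b'=0$. Its kernel thus has dimension $\nu$. Restricting $w$ to a complementary affine subspace gives a wing of dimension $n-\nu$ based at $z^*$. It remains to apply Proposition 4.1 to each rational ball in $U$ that contains such a point. □

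For larger nullity, higher derivatives matter. We make this explicit for unconstrained problems. Let $z^*$ be a weak second-order point of nullity $\nu\ge1$. By the splitting lemma (Arnold, Gusein-Zade and Varchenko [2]), there are analytic coordinates $(u,u')\in\mathbb R^\nu\times\mathbb R^{m-\nu}$, centred at $z^*$, in which

$$g=g(z^*)+\varphi(u)+\tfrac12|u'|^2,\qquad\varphi(u)=O(|u|^3).$$

**Corollary 4.2.** *Assume **A.0**–**A.5** and $M=0$. Suppose that the lowest-order homogeneous part $\psi$ of $\varphi$ has no critical point other than the origin, and let*

$$\Gamma=\{\nabla\psi(w):\nabla^2\psi(w)\succeq0\}.$$

*If $\dim\Gamma\le\nu-3$, then almost surely $z^*\notin\Lambda$. If $\nabla^2\psi$ is positive definite somewhere, then $d(z^*)=n$. If $\varphi=\psi$, then $n-d(z^*)=\nu-\dim\Gamma$.*

*Proof.* A change of coordinates transforms $v$ by the transposed Jacobian. It transforms the Hessian by a congruence, up to a term $O(t|v|)$. It therefore maps $\mathcal T$ diffeomorphically and preserves $d(z^*)$. In the split coordinates, the $u'$-component of $v$ is free. Hence $d(z^*)=m-\nu+d_\varphi(0)$, where $d_\varphi$ is computed for $\varphi$ alone.

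Let $l\ge3$ be the degree of $\psi$. Near the origin $|\nabla\varphi(u)|\ge|u|^{l-1}/\kappa$, so the origin is an isolated critical point. Consider a sequence with $t\to0$, $u\to0$, $\nabla\varphi(u)/t\to v$ and $\nabla^2\varphi(u)\succeq-CtI$. The points $t^{-1/(l-1)}u$ are bounded. Any limit point $w$ satisfies $\nabla\psi(w)=v$. Dividing the Hessian inequality by $t^{(l-2)/(l-1)}$ gives $\nabla^2\psi(w)\succeq0$. Thus $v\in\Gamma$, and $d_\varphi(0)\le\dim\Gamma$.

Conversely, the curve $u=t^{1/(l-1)}w$ produces the limit $v=\nabla\psi(w)$ if $\nabla^2\psi(w)\succ0$. Such values of $v$ form an open set. If $\varphi=\psi$, the same curve works whenever $\nabla^2\psi(w)\succeq0$. The assertions now follow from Theorem 4.1. □

As an illustration, take the noise (4.11) and

$$g(z',z'')=|z'|^4-|z''|^4,\qquad z'\in\mathbb R^{m-q},\quad z''\in\mathbb R^q,\quad 1\le q\le m .$$

The origin is not a local minimizer, and all derivatives of order at most three vanish there. Here $\Gamma=\mathbb R^{m-q}\times\{0\}$, so $n-d(0)=q$. The origin is therefore almost surely a limit point if $q\le2$, and almost surely not one if $q\ge3$. The case $m=q=3$ shows that the bound on the nullity in Corollary 4.1 is sharp. It also shows that (4.15) is strictly stronger than the second-order condition.

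The function $g=-|z|^4$ shows that both noise conditions are needed.

- If $G=g+\omega^Tz$ with $\omega$ standard normal, then **A.4** holds and **A.5** fails. Every SAA objective is strictly concave, so $\Lambda$ is empty. Thus (4.15) fails for $m\le2$.
- If $G=g+\omega|z|^2$ with $\omega$ a symmetric sign, then **A.5** holds and **A.4** fails. The origin lies in $S_N$ whenever $\omega_1+\dots+\omega_N>0$, which happens infinitely often. Thus (4.15) fails for $m\ge3$.

## 5. Application to mixed logit problems

We return to (2.4), with a fixed population size $I$ and deterministic constraints, so that $n=m$. A draw $\omega=(\gamma_1,\dots,\gamma_I)$ now consists of one value of $\gamma$ for each individual. The role of the noise is played by the linearized simulation error

$$\eta_0(\theta)=-\frac1I\sum_{i=1}^I\Big(\frac{L_i(\gamma_i,\theta)}{P_i(\theta)}-1\Big). \tag{5.1}$$

We replace **A.1** and **A.3** by the following assumption.

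**A.1ml** The functions $L_i$ satisfy the smoothness and moment conditions of **A.1**. The probabilities $P_i$ and the constraint functions are analytic on a neighbourhood of $V$.

The conditions on $L_i$ and $P_i$ hold, for example, when $\gamma$ has compact support and the utilities are analytic in $(\gamma,\theta)$.

**Theorem 5.1 (Exact convergence for mixed logit).** *Assume **A.0**, **A.1ml** and **A.2**, and suppose that the noise (5.1) satisfies **A.4** and **A.5**. Let $S_N$ be the set of constrained local maximizers in $U$ of the simulated log-likelihood, and compute $d$ from (2.4). Then (4.15) and assertions (i)–(iii) of Theorem 4.1 hold.*

*Proof.* Let $\mathcal H'=W^{r,2}(U)^I$. Let $\upsilon^N\in\mathcal H'$ be the normalized sums of the centred elements $(L_i(\gamma_i,\cdot)-P_i)_{i\le I}$, and let $\mathcal H_0'$ be the closed span of the support of these elements. The simulated objective equals $g+t_NF(\upsilon^N,t_N)$, where

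$$F(\upsilon,t)=-\frac1I\sum_{i=1}^I\int_0^1\frac{\upsilon_i}{P_i+st\upsilon_i}\,ds .$$

The space $W^{r,2}(U)$ is a Banach algebra in which each $P_i$ is invertible. So, where $|t|\,\|\upsilon\|$ is small, $F$ is a smooth map into this space and

$$\|F(\upsilon,t)-F_0\upsilon\|\le\kappa|t|\,\|\upsilon\|^2 .$$

Here $F_0=F(\cdot,0)$ is linear, and $\xi^N=F_0\upsilon^N$ is the normalized sum of the errors (5.1).

In the proof of Proposition 3.1, the bound (3.5) also holds for $\upsilon^N$. Outside both exceptional events, the actual perturbation $F(\upsilon^N,t_N)$ differs from $\xi^N$ by at most $\kappa L^{2\epsilon-1/2}\le\kappa\delta$. Applying Lemma 3.1 to the actual perturbation therefore gives (3.6) with a larger $\kappa_1$. The remainder of that proof involves only $\xi^N$ and is unchanged.

In the proof of Proposition 4.1, the conditions imposed on $\bar\xi$ and $\zeta$ involve finitely many continuous linear functionals. Since $F_0\mathcal H_0'$ is a dense subspace of $\mathcal H_0$, both can be chosen in it. Hence $\xi^*=F_0\upsilon^*$ for some $\upsilon^*\in\mathcal H_0'$.

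We apply Lemma 4.1 in $\mathcal H'$ to the map $(\upsilon,\tau)\mapsto\Phi(F(\upsilon,\tau^\ell),\tau)$ at $(\upsilon^*,0)$. It has the same linearization $Z$ as before, and so the same constant $K$. When $\upsilon^N$ is close to $\upsilon^*$ and $N$ is large, $F(\upsilon^N,t_N)$ lies in $O$, and Lemma 4.2 applies to it. For $d=n$ we use (4.1) in $\mathcal H'$.

Both propositions thus remain valid, and the proof of Theorem 4.1 applies. □

## 6. Conclusion

For analytic programs with the LICQ, smooth integrands with fourth moments and nondegenerate noise, we have determined the almost sure limit set of the SAA local minimizers along nested samples. It is given by a dimension condition on the true problem. This condition reduces to the weak second-order condition when the nullity is at most two, and can be strictly stronger otherwise. The same description holds for mixed logit estimation with a fixed population, under the assumptions of Section 5.

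Several cases remain outside our results: programs without the LICQ, nonanalytic data at points of nullity at least three, and samples drawn afresh for each $N$. Degenerate noise is also left open. The examples of Section 4.3 show that the limit set then depends on the structure of the noise as well as on the true problem.

## References

1. R. Andreani, G. Haeser, A. Ramos and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis*, 37:1902–1929, 2017.
2. V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.
3. F. Bastin, C. Cirillo and Ph. L. Toint. Convergence theory for nonconvex stochastic programming with an application to mixed logit. *Mathematical Programming*, 108:207–234, 2006. Theorem numbers refer to Report 03/19, University of Namur, 2003.
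4. V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113:385–402, 2003.
5. K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6, 1951.
6. D. Davis and D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. *Mathematics of Operations Research*, 47:209–231, 2022.
7. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.
8. R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.
9. A. Dvoretzky and P. Erdős. Some problems on random walk in space. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 353–367, 1951.
10. C. Geiersbach and J. Milz. Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization. arXiv:2507.06982, 2025.
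11. N. I. M. Gould and Ph. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. *Mathematical Programming*, 85:433–438, 1999.
12. J. Lamperti. Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.
13. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
14. S. Li, G. Tang and M. B. Wakin. The landscape of non-convex empirical risk with degenerate population risk. arXiv:1907.05520, 2019.
15. S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774, 2018.
16. J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 1999.
17. W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32:555–560, 1984.
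18. A. Shapiro and H. Xu. Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *Journal of Mathematical Analysis and Applications*, 325:1390–1399, 2007.
19. L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.
20. L. Tian and J. O. Royset. Lipschitzian SLLNs for random functions. arXiv:2607.20411, 2026.
21. K. Train. *Discrete Choice Methods with Simulation*. Cambridge University Press, 2003.
22. G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.
23. P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
24. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
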